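# Worst-Case Input Analysis for the $L_{2+}$ Induced Norm of Continuous-Time LTI Systems Using Monotone Invariant Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which inputs attain the $L_{2+}$ induced norm, that is, the $L_2$ gain of a stable LTI system over nonnegative inputs. We assume that this norm exceeds the largest singular value of the feedthrough matrix, as it does for every nonzero strictly proper system. For systems of order at most three, we prove that the norm is attained by a periodic input or by a finite-energy input on the whole time axis. As a consequence, we determine the norm of $1/(s^2+2\zeta s+1)$ exactly. Order three is the limit: we give an explicit fourth-order system with ten inputs for which neither kind of input attains the norm. We also prove that the same failure occurs for some strictly proper single-input single-output systems of order six.

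## I. Introduction

Nonlinearities with nonnegative outputs, such as rectified linear units, are common in feedback systems containing neural networks. The small-gain condition for such systems can be relaxed by replacing the $L_2$ induced norm $\|G\|_2$ with the $L_{2+}$ induced norm $\|G\|_{2+}$. For this reason, Ebihara et al. [1] developed upper bounds of $\|G\|_{2+}$ from positive filters and copositive multipliers. The subsequent paper [2] proved $\|G\|_{2+}\ge\|G\|_2/\sqrt2$, with equality for $1-e^{-Ls}$, and obtained better lower bounds from prescribed periodic waveforms.

Two points are left untouched by these results.

- (i) The standard norm is attained by a sinusoid or a constant whenever it exceeds the feedthrough gain. No counterpart seems to be known for nonnegative inputs. In particular, it is unclear whether there is a best periodic waveform.
- (ii) To our knowledge, the exact value of $\|G\|_{2+}$ is unknown even for the standard resonant second-order system.

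We address both points under the assumption that $\|G\|_{2+}$ exceeds the feedthrough gain. The optimality conditions for a system of order $n$ form a piecewise linear differential equation in $\mathbb R^{2n}$. We show that its extremal solutions lie in a monotone cone, which embeds in $\mathbb R^n$ (Theorem 1). For $n\le3$, this yields a periodic or finite-energy worst-case input (Theorem 2) and settles (ii) (Theorem 3). We then construct systems having no such input: one of order four with ten inputs (Theorem 4), and single-input ones of order six (Theorem 5).

The closest results of this type concern switched linear systems. There, Poincaré–Bendixson arguments give periodic extremal trajectories in dimension three [3], [4], and Morris [5] found a counterexample in dimension four. Our problem has an unbounded input set, and periodicity alone already fails for $n=2$. Periodic minimizers of second-order variational problems go back to Leizarowitz and Mizel [6].

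Several ideas are borrowed. Theorem 1 is an analogue of Mather's graph theorem [7]. It uses Minty's parametrization of monotone sets [8], null sequences as in [9], and IMS localization [10]. Forcing an irrational rotation number by varying a parameter is familiar from the counterexample of Bousch and Mairesse to the finiteness conjecture [11].

*Notation:* We write $|\cdot|$ for the Euclidean norm, $\|D\|$ for the largest singular value, and $[y]_+=\max(y,0)$. Vector inequalities are entrywise. A cone is a set closed under positive scaling, and it need not be convex. The symbol $\Delta$ denotes the difference of a quantity between two points.

## II. Preliminaries

### A. Norms and Worst-Case Inputs

Consider
$$G:\quad \dot x=Ax+Bw,\qquad z=Cx+Dw, \tag{1}$$
where $A\in\mathbb R^{n\times n}$ is Hurwitz. Signals are defined on $\mathbb R$, and $G$ acts by convolution. Let $L_{2+}$ be the set of nonnegative signals in $L_2(\mathbb R)$, and put
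$$\|G\|_{2+}:=\sup\{\|z\|_2:\ w\in L_{2+},\ \|w\|_2=1\}.$$
By truncation and time invariance, this equals the norm defined on $[0,\infty)$ in [1].

The *gain* of a nonzero $w\in L_2$ is $\|z\|_2/\|w\|_2$. For a periodic, locally square integrable $w$, both norms are taken over one period. Constants count as periodic.

**Definition 1.** A *worst-case input* is a nonzero nonnegative input, periodic or in $L_2(\mathbb R)$, whose gain equals $\|G\|_{2+}$.

### B. Flows on Spheres and Maps of the Circle

We use two classical results.

**Proposition 1** (Poincaré–Bendixson, [12, Ch. VII]). Consider a Lipschitz vector field on a sphere of dimension at most two. If a point $e$ belongs to the forward or backward limit set of an orbit, then either the orbit of $e$ is periodic, or both limit sets of $e$ consist of equilibria.

**Proposition 2** ([13, Chs. II and VI]). Let $P$ be an increasing homeomorphism of $\mathbb R$ with $P(\theta+2\pi)=P(\theta)+2\pi$. Its rotation number $\rho$ satisfies
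$$|P^m(\theta)-\theta-2\pi m\rho|<2\pi\qquad(\theta\in\mathbb R,\ m\ge1). \tag{2}$$
If $\rho$ is irrational, then $P$ has no periodic point modulo $2\pi$. In that case, for each $2\pi$-periodic Lipschitz function $\ell$, there are $\bar\ell\in\mathbb R$ and infinitely many $m$ for which the Denjoy–Koksma inequality holds:
$$\Big|\sum_{i=0}^{m-1}\ell(P^i(\theta))-m\bar\ell\Big|\le\operatorname{Var}_{[0,2\pi]}\ell\qquad(\theta\in\mathbb R). \tag{3}$$

## III. Worst-Case Input Analysis

### A. Problem Description

We ask whether a worst-case input exists under the assumption
$$\gamma:=\|G\|_{2+}>\|D\|. \tag{4}$$
Some such assumption is needed. For $G(s)=s/(s+1)$, short pulses show that $\gamma=1$, but $|G(j\omega)|<1$ at every frequency.

Let $X$ solve $A^TX+XA+C^TC=0$, and set $F:=XB+C^TD$ and $R:=\gamma^2I-D^TD\succ0$. Define
$$x_w(t):=\int_{-\infty}^te^{A(t-s)}Bw(s)\,ds,\qquad q_w(t):=\int_t^\infty e^{A^T(s-t)}Fw(s)\,ds.$$
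The operator $Kw:=F^Tx_w+B^Tq_w$ is a self-adjoint convolution with an exponentially decaying kernel. Integrating $|z|^2+\frac d{dt}x^TXx=2x^TFw+|Dw|^2$ gives
$$J(w):=\gamma^2\|w\|_2^2-\|z\|_2^2=\langle w,(R-K)w\rangle.$$
By the definition of $\gamma$, we have $J\ge0$ on $L_{2+}$.

Let $\phi(y)$ be the minimizer of $v^TRv-2y^Tv$ over $v\ge0$. The map $\phi$ is Lipschitz and positively homogeneous, and
$$R\phi(y)-y\ge0,\qquad \phi(y)^T(R\phi(y)-y)=0. \tag{5}$$
We study the equation
$$\dot x=Ax+Bw,\qquad \dot q=-A^Tq-Fw,\qquad w=\phi(F^Tx+B^Tq), \tag{6}$$
whose trajectories are always taken on all of $\mathbb R$.

A sequence $w_k\in L_{2+}$ with $J(w_k)\to0$ is called a *null sequence*. Let $\mathcal M\subset\mathbb R^{2n}$ be the set of limits of $(x_{w_k}(0),q_{w_k}(0))$ along null sequences. It is a closed cone containing the origin.

### B. Basic Results

**Theorem 1.** Under (4), the cone $\mathcal M$ is invariant under (6), and the following hold.

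- (i) $\mathcal M$ contains a nonzero bounded trajectory.
- (ii) The worst-case inputs are exactly the inputs $w$ along those nonzero trajectories in $\mathcal M$ that are periodic or in $L_2$.
- (iii) Any two points $(x,q),(\tilde x,\tilde q)\in\mathcal M$ satisfy
$$2q^T\tilde x\le q^Tx+\tilde q^T\tilde x, \tag{7}$$
$$(x-\tilde x)^T(q-\tilde q)\ge0. \tag{8}$$
Along every trajectory in $\mathcal M$, we have $q^T\dot x=x^T\dot q$.

The proof rests on two lemmas. Put $\chi_{s,T}(t):=\cos\frac{\pi(t-s)}{2T}$ for $|t-s|\le T$, and $\chi_{s,T}(t):=0$ otherwise.

**Lemma 1.** There is a constant $c_0$ such that, for $w\in L_2$ and $T>0$,
$$\Big|\frac1T\int J(\chi_{s,T}w)\,ds-J(w)\Big|\le\frac{c_0}{T^2}\|w\|_2^2.$$
The same holds for periodic $w$ if the $s$-integral, $J(w)$ and $\|w\|_2^2$ are taken over one period. In particular, no nonnegative periodic input has gain above $\gamma$.

*Proof.* We have $\frac1T\int\chi_{s,T}(t)^2ds=1$, and hence
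$$1-\frac1T\int\chi_{s,T}(t)\chi_{s,T}(t')\,ds=\frac1{2T}\int(\chi_{s,T}(t)-\chi_{s,T}(t'))^2ds\le\frac{\pi^2(t-t')^2}{8T^2}.$$
The kernel of $K$ has a finite second absolute moment, so Young's inequality gives the estimate. For periodic $w$, the integrand is invariant under a common shift of $(s,t,t')$ by one period. We may therefore restrict $t$ instead of $s$ to one period and argue in the same way. The last assertion follows as $T\to\infty$. ∎

**Lemma 2.** There is a constant $c_1$ such that $\|w-\phi(Kw)\|_2^2\le c_1J(w)$ on $L_{2+}$.

*Proof.* Put $d:=\phi(Kw)-w$. From (5) and $w\ge0$, we get $\langle(R-K)w,d\rangle\le-\langle d,Rd\rangle$. Since $w+\tau d\ge0$ for $0\le\tau\le1$,
$$0\le J(w+\tau d)\le J(w)-2\tau\langle d,Rd\rangle+\tau^2\|R-K\|\,\|d\|_2^2.$$
A small fixed $\tau>0$ proves the claim. ∎

*Proof of Theorem 1.* Take a null sequence whose states at time zero converge. By Lemma 2, $(x_{w_k},q_{w_k})$ solves (6) up to a forcing term tending to zero in $L_2$. By Gronwall's inequality, it converges locally uniformly to a solution of (6), and $w_k$ converges locally in $L_2$ to the input of that solution. Shifts of null sequences are null, so the solution stays in $\mathcal M$.

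(i) Suppose that $J(w)\ge c\sup_t|(x_w,q_w)(t)|^2$ on $L_{2+}$ for some $c>0$. If $v\in L_{2+}$ is supported in an interval of length $2T\ge2$, Lemma 2 then gives $\|v\|_2^2\le c'TJ(v)$ with $c'$ independent of $T$. Lemma 1 yields
$$J(w)\ge\Big(\frac1{c'T}-\frac{c_0}{T^2}\Big)\|w\|_2^2\qquad(w\in L_{2+}).$$
For large $T$, this contradicts the definition of $\gamma$. Hence there is a null sequence with $\sup_t|(x_{w_k},q_{w_k})(t)|=1$. Shift its terms so that the norm at time zero is at least $1/2$, and pass to a convergent subsequence.

(ii) A trajectory that is periodic or in $L_2$ is bounded, and so equals $(x_w,q_w)$. If it is nonzero, so is $w$. By (5), $w^T(Rw-Kw)=0$ pointwise, so $w$ has gain $\gamma$.

Conversely, a worst-case input in $L_2$ forms a constant null sequence. For a periodic worst-case input $w$, Lemma 1 provides bounded $s_T$ with $J(\chi_{s_T,T}w)=O(1/T)$. In both cases, the first paragraph shows that $(x_w,q_w)$ is a trajectory in $\mathcal M$ with input $w$.

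(iii) Let $w^-$ and $w^+$ be the restrictions of $w$ to $t<0$ and $t>0$, extended by zero. The definition of $K$ gives
$$J(v^-+w^+)=J(v^-)+J(w^+)-2q_w(0)^Tx_v(0). \tag{9}$$
Let $w_k$ and $\tilde w_k$ be null sequences defining the two points. Since $J(aw_k^-+bw_k^+)\ge0$ for all $a,b\ge0$, (9) implies
$$\Big(\sqrt{J(w_k^-)}-\sqrt{J(w_k^+)}\Big)^2\le J(w_k)\to0,\qquad J(w_k^-)+J(w_k^+)\to2q^Tx.$$
Thus $J(w_k^\pm)\to q^Tx$, and likewise $J(\tilde w_k^\pm)\to\tilde q^T\tilde x$. Now $J(\tilde w_k^-+w_k^+)\ge0$ gives (7). Adding (7) to its version with the points exchanged gives (8).

Finally, apply (7) to the points of one trajectory at times $t$ and $s$. Equality holds at $s=t$, and differentiating in $s$ there gives $q^T\dot x=x^T\dot q$. ∎

**Remark 1.** Expanding $J(v^-+w_k^+)+J(w_k^-+v^+)\ge0$ by (9), we also obtain
$$J(v)+2(x-x_v(0))^T(q-q_v(0))\ge0\qquad((x,q)\in\mathcal M,\ v\in L_{2+}). \tag{10}$$

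## IV. Worst-Case Inputs for Low-Order Systems

### A. Systems of Order at Most Three

**Theorem 2.** If (4) holds and $n\le3$, then $G$ has a worst-case input that is periodic or decays exponentially as $t\to\pm\infty$. The numbers of inputs and outputs are arbitrary.

*Proof.* Put $\xi:=x+q$. By (8), $|\Delta x|^2+|\Delta q|^2\le|\Delta\xi|^2$ on $\mathcal M$. So (6) restricted to $\mathcal M$ is equivalent to an equation $\dot\xi=f(\xi)$ on a closed cone $\mathcal C\subset\mathbb R^n$, with $f$ Lipschitz and positively homogeneous. The direction $e:=\xi/|\xi|$ obeys
$$\dot e=f(e)-g(e)e,\qquad \frac d{dt}\log|\xi|=g(e):=e^Tf(e).$$
Extending $f$ to a Lipschitz map on the unit sphere makes Proposition 1 applicable.

Take a nonzero trajectory in $\mathcal C$ with $|\xi|\le1$. If it decays exponentially at both ends, Theorem 1(ii) finishes the proof. Suppose it does not decay exponentially as $t\to+\infty$; the other end is treated in the same way. Choose $s_k>0$ with $|\xi(s_k)|\ge\exp(1-s_k/k)$, and let $t_k$ maximize $\exp(-|t-s_k|/k)|\xi(t)|$. Then
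$$t_k\ge k,\qquad |\xi(t_k+t)|\le\exp(|t|/k)\,|\xi(t_k)|\quad(t\in\mathbb R).$$
A subsequence of $\xi(t_k+\cdot)/|\xi(t_k)|$ therefore converges to a nonzero bounded trajectory $\hat\xi$ in $\mathcal C$. Its direction $\hat e$ lies in the forward limit set of $e$.

If $\hat e$ has period $T$, then $\hat\xi(t+T)=c\,\hat\xi(t)$ for a constant $c>0$, and boundedness forces $c=1$.

Otherwise, both limit sets of $\hat e$ are compact connected sets of equilibria in $\mathcal C$. A zero of $g$ in either set is a nonzero constant trajectory. If there is no such zero, $g$ has a fixed sign on each set. By boundedness, this sign is negative on the forward set and positive on the backward set, so $\hat\xi$ decays exponentially at both ends. In every case, Theorem 1(ii) applies. ∎

**Remark 2.** The decaying alternative cannot be omitted. Suppose that a minimal realization of $s/(s+1)^2$ had a periodic worst-case input. This input is not constant, so the direction of $\xi$ sweeps the whole circle. Let $l$ be a left eigenvector of $A$ with $l^TB>0$. Then $l^Tx>0$ at all times. But when $\xi$ points along $-l$, the inequality $\xi^Tx=|x|^2+q^Tx\ge0$ gives $l^Tx\le0$.

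### B. Exact Norm of the Standard Second-Order System

Let $G(s)=1/(s^2+2\zeta s+1)$. If $\zeta\ge1/\sqrt2$, the frequency response peaks at zero and $\|G\|_{2+}=1$. The next theorem covers the remaining case.

**Theorem 3.** Let $0<\zeta<1/\sqrt2$, $\beta:=1-2\zeta^2$ and $\omega_d:=\sqrt{1-\zeta^2}$. Let $b\in(0,\pi/\omega_d)$ be the unique solution of
$$\omega_d\cot(\omega_db)=\zeta\tanh(\zeta b)=:h, \tag{11}$$
and let $(\delta,\nu)$ be the unique positive solution of
$$\delta^2+\nu^2=\beta,\qquad \frac1\delta\arctan\frac h\delta=\frac1\nu\Big(\frac\pi2+\arctan\frac h\nu\Big)=:a. \tag{12}$$
Then
$$\|G\|_{2+}=\frac1{\sqrt{1-(\nu^2-\delta^2)^2}}.$$
The worst-case input is unique up to scaling and time shift. It has period $2(a+b)$, vanishes for $a\le|t|\le a+b$, and for $|t|\le a$ equals
$$\nu\cos\nu t\cos\delta t+\delta\sin\nu t\sin\delta t. \tag{13}$$

*Proof.* The two sides of (11) are strictly monotone in opposite directions. So are the two sides of the second equation in (12), as functions of $\delta\in(0,\sqrt\beta)$. Their limits at the endpoints show that the solutions exist and are unique.

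The input $1+\cos\sqrt\beta t$ has gain above one, so $1<\gamma\le\|G\|_2=(1-\beta^2)^{-1/2}$. Hence $c:=\sqrt{1-\gamma^{-2}}\in(0,\beta]$.

Use the state $x=(z,\dot z)^T$, and put $p:=Xx+q$ and $y:=B^Tp$. Equation (6) gives $\dot p=-A^Tp-C^Tz$ and $w=\gamma^{-2}[y]_+$. It follows that $p=(2\zeta y-\dot y,\,y)^T$, that $z=\ddot y-2\zeta\dot y+y$, and that
$$y^{(4)}+2\beta\ddot y+y=\gamma^{-2}[y]_+. \tag{14}$$
By (8), $\Delta x^T\Delta p\ge\Delta x^TX\Delta x$, where $X\succ0$. So $(y,\dot y)$ is a bi-Lipschitz coordinate on $\mathcal M$.

The direction of $(y,\dot y)$ has no equilibrium, because (14) has no solution $y_0e^{\mu t}$ with $y_0\neq0$ and $\mu$ real. It therefore turns monotonically around the circle. Consequently, the bounded trajectory of Theorem 1(i) is periodic, and its multiples fill $\mathcal M$. This proves uniqueness. It also shows that $y$ and $\dot y$ each vanish exactly twice per period.

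The kernel of $K$ is even, so $w(-t)$ is also a worst-case input, and it corresponds to $y(-t)$. Since $(y,\dot y)$ determines the trajectory, $y$ is even about each zero of $\dot y$.

The identity $q^T\dot x=x^T\dot q$ is equivalent to $p^T\dot x=x^T\dot p$, that is, to $z^2-2yz-2\dot y\dot z+yw=0$. Where $\dot y=0$, it reads $\ddot y^2=y^2-\gamma^{-2}[y]_+^2$. Thus $\ddot y=-cy$ at the maximum and $\ddot y=-y$ at the minimum.

We now define the parameters from $y$ and verify (11) and (12). Place the maximum at $0$, the next zero at $a$, and the next minimum at $a+b$. Put $\nu:=\sqrt{(\beta+c)/2}$ and $\delta:=\sqrt{(\beta-c)/2}$. Solving (14) from the two extrema gives the following.

- For $|t|\le a$, $y$ is a positive multiple of (13), whose derivative is $-c\sin\nu t\cos\delta t$.
- For $\tau:=t-a-b\in[-b,b]$, $y$ is a negative multiple of $\omega_d\cos\omega_d\tau\cosh\zeta\tau-\zeta\sin\omega_d\tau\sinh\zeta\tau$, whose derivative is $-\sin\omega_d\tau\cosh\zeta\tau$.

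Since $\dot y<0$ on $(0,a+b)$, we have $\nu a<\pi$, $\delta a<\pi/2$ and $\omega_db<\pi$. The condition $y(a)=0$ gives (11) and $\delta\tan\delta a=-\nu\cot\nu a$. The left and right values of $\ddot y/\dot y$ at $a$ are then $-2\delta\tan\delta a$ and $-2h$. Hence
$$\delta\tan\delta a=-\nu\cot\nu a=h>0,$$
which gives (12). Finally, $c=\nu^2-\delta^2$. ∎

**Remark 3.** By duality, $\|G\|_{2+}=\sup_{z\ne0}\|[G^*z]_+\|_2/\|z\|_2$. Substitute $G^*z=-v(\sqrt\beta\,t)$. Theorem 3 then says that, for $\alpha_1=\beta^{-2}$, the functional
$$\int\big(\ddot v^2-2\dot v^2+\alpha_1[v]_+^2+\alpha_2[-v]_+^2\big)dt$$
is nonnegative on $H^2(\mathbb R)$ exactly when $\alpha_2\ge(\nu^2-\delta^2)^2/\beta^2$. In [14], this threshold determines the range of speeds for which the mountain pass method yields travelling waves in an asymmetrically supported beam. It is conjectured there that the threshold can be described by the Fučík spectrum of a periodic problem. Theorem 3 supplies such a description.

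## V. Construction of Systems without Worst-Case Inputs

### A. Multi-Input Case

**Theorem 4.** There is a stable system of order four with ten inputs that satisfies (4) and has no worst-case input.

*Proof.* Write $w=(w_1,w_2,w_3)\in\mathbb R^4\times\mathbb R^4\times\mathbb R^2$. Let $m_1$ and $m_2$ be the sums of the first two and of the last two entries of $w_1+w_2$. Define $L$ and the symmetric matrix $R$ by
$$Lw:=w_3-\begin{bmatrix}2m_1-m_2\\2m_2-m_1\end{bmatrix},\qquad w^TRw:=|w_1|^2+|w_2|^2+|Lw|^2.$$
Since $\|L\|^2=37$, we have $0\prec R\prec49I$. With $S_0:=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$ and $S:=\operatorname{diag}(S_0,\sqrt2S_0)$, consider
$$\dot x=(S-I)x+w_1-w_2,\qquad z=\begin{bmatrix}x\\(49I-R)^{1/2}w\end{bmatrix}.$$
Then $\|D\|<7$, and
$$49|w|^2-|z|^2-\frac d{dt}|x|^2=|w_1-w_2-x|^2+2w_1^Tw_2+|Lw|^2. \tag{15}$$
This shows $\gamma\le7$.

Next take $x(t)=e^{St}(1,0,1,0)^T$, $w_1=[x]_+$ and $w_2=[-x]_+$. As $1\le m_i\le\sqrt2$, we can choose $w_3\ge0$ with $Lw=0$. Truncating this input to $[0,T]$ creates only exponentially decaying transients. So (15) gives $49\|w\|_2^2-\|z\|_2^2=O(1)$, while $\|w\|_2^2\ge2T$. Hence $\gamma=7$.

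For a worst-case input, the right side of (15) vanishes almost everywhere. Then $\dot x=Sx$, and $m_i$ is the $\ell_1$ norm of the $i$-th block of $x$. Also, $w_3\ge0$ gives $m_1\le2m_2$ and $m_2\le2m_1$. If one block of $x$ vanishes, both do, and $w=0$. Otherwise, the blocks rotate with constant nonzero amplitudes at frequencies $1$ and $\sqrt2$. Then $x$ is neither periodic nor in $L_2$, a contradiction. ∎

### B. Single-Input Case

The preceding proof uses auxiliary inputs to force two oscillations to coexist. With one input, we obtain this effect from three resonance peaks, one located at the sum of the frequencies of the other two.

By spectral factorization, there is a stable, strictly proper, single-input single-output system $G_{\Omega,\sigma}$ of order six with
$$|G_{\Omega,\sigma}(j\omega)|^2=\sum_{\mu\in\{\pm1,\,\pm\sigma,\,\pm(1+\sigma)\}}\frac1{1+(\omega-\Omega\mu)^2}. \tag{16}$$
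We take $\Omega$ large and $\sigma\in I_\Omega:=[\sqrt2-\Omega^{-1/2},\sqrt2+\Omega^{-1/2}]$.

**Theorem 5.** For every sufficiently large $\Omega$, there are uncountably many $\sigma\in I_\Omega$ for which $G_{\Omega,\sigma}$ has no worst-case input.

We first set up the equations and then state three lemmas. Identify $\mathbb C^3$ with $\mathbb R^6$, so that $u^Tv=\operatorname{Re}\sum\bar u_iv_i$. Gains depend only on (16), so we may work instead with
$$A=\Omega S-I,\quad S=j\operatorname{diag}(1,\sigma,-1-\sigma),\quad B=(1,1,1)^T,\quad C=\sqrt2I,\quad D=0.$$
Here $X=I$ and $F=B$, and the Fourier transform of the kernel of $K$ is (16). With $\xi:=x+q$, $\eta:=q-x$ and $\lambda:=2/\gamma^2$, equation (6) becomes
$$\dot\xi=\Omega S\xi+\eta,\qquad \dot\eta=\Omega S\eta+\xi-\lambda[B^T\xi]_+B. \tag{17}$$
Inequality (8) reads $|\Delta\eta|\le|\Delta\xi|$. In particular, $|\eta|\le|\xi|$ on $\mathcal M$. In the rotating frame $u:=e^{-\Omega St}\xi$, we have $\dot u=e^{-\Omega St}\eta$ and
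$$\ddot u=u-\lambda[b(t)^Tu]_+b(t),\qquad b(t):=e^{-\Omega St}B.$$

The vector $b(t)$ lies in the torus $\mathbb T:=\{b\in\mathbb C^3:|b_i|=1,\ b_1b_2b_3=1\}$. With $db$ denoting normalized Haar measure, define
$$\Phi(u):=\int_{\mathbb T}[b^Tu]_+^2\,db,\qquad \lambda_*:=1\big/\max_{|u|=1}\Phi(u),\qquad W(u):=|u|^2-\lambda_*\Phi(u),$$
and put $\mathcal T:=\mathbb T/\sqrt3$.

**Lemma 3.** The function $W\ge0$ is $C^2$ away from the origin, and its zero set on the unit sphere is $\mathcal T$. At each point of $\mathcal T$, the kernel of $\nabla^2W$ is the tangent space of the cone over $\mathcal T$. In particular, zero is an isolated critical value of $W$ on the sphere.

The proof is given in the appendix.

**Lemma 4.** There is a function $\varepsilon(\Omega)$, tending to zero as $\Omega\to\infty$, such that for all $\sigma\in I_\Omega$ every point of a nonzero bounded trajectory in $\mathcal M$ satisfies
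$$\operatorname{dist}(\xi/|\xi|,\mathcal T)+|\eta|/|\xi|\le\varepsilon(\Omega). \tag{18}$$

*Proof.* Consider arbitrary sequences $\Omega_k\to\infty$ and $\sigma_k\in I_{\Omega_k}$. Along $b_k(t)$, each nontrivial character of $\mathbb T$ oscillates with frequency $\Omega_k|m_1+m_2\sigma_k|\to\infty$, where $(m_1,m_2)\in\mathbb Z^2\setminus\{0\}$. Thus, for bounded intervals $I$ and continuous $f$,
$$\int_If(t,b_k(t))\,dt\to\int_I\int_{\mathbb T}f(t,b)\,db\,dt. \tag{19}$$
The same holds for bounded $f$ whose discontinuity set has measure zero.

*Step 1: $\lambda_k\to\lambda_*$.* Fix $u_*\in\mathcal T$ and apply the input $[b_k^Tu_*]_+$ on $[0,T]$. By (19), its energy tends to $T/\lambda_*$. Since $\frac12\nabla\Phi(u_*)=u_*/\lambda_*$, the rotated state tends to $(1-e^{-t})u_*/\lambda_*$ on $[0,T]$. Letting $T\to\infty$ gives $\limsup\lambda_k\le\lambda_*$.

Now take trajectories in the cones $\mathcal M_k$ with $|u_k(0)|=1$. They satisfy $|\dot u_k|\le|u_k|$. By the Arzelà–Ascoli theorem and (19), along a subsequence $\lambda_k\to\lambda_\infty$, and $u_k$ converges in $C^1_{\rm loc}$ to a nowhere zero solution of
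$$\ddot u=u-\tfrac12\lambda_\infty\nabla\Phi(u).$$
We call such a solution a *limit solution*. By Theorem 1(i), we can choose the trajectories with $\sup|u_k|\le2$. If $\lambda_\infty<\lambda_*$, then $|u|^2$ is bounded and strictly convex on $\mathbb R$, which is impossible. So $\lambda_k\to\lambda_*$, and all limit solutions satisfy $\ddot u=\frac12\nabla W(u)$.

*Step 2: the growth rate of a limit solution is nondecreasing.* By (19), every time $t$ is a limit of times $t_k$ with $e^{\Omega_kS_kt_k}\to I$. Hence (7) holds between any two points of the curve $(x,q)=\frac12(u-\dot u,\,u+\dot u)$. Differentiating as in Theorem 1(iii) gives $|\dot u|^2=u^T\ddot u=W(u)$. The growth rate $g:=u^T\dot u/|u|^2$ therefore satisfies
$$\dot g=2|\dot u-gu|^2/|u|^2\ge0. \tag{20}$$
If $g\equiv\delta$ on an interval, then $\frac12\nabla W(u)=\delta^2u$ there, so $\delta^2$ is a critical value of $W$ on the sphere. Lemma 3 excludes this for small $\delta\ne0$.

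*Step 3: conclusion.* Fix such a $\delta>0$. We claim that, for large $\Omega$, every nonzero trajectory in $\mathcal M$ has the property
$$g(t)\ge\delta\ \Longrightarrow\ g(t+1)\ge\delta\ \text{ and }\ g\ge\delta/2\text{ on }[t,t+1].$$
Indeed, shifted and normalized counterexamples would, by (20), give a limit solution with $g\equiv\delta$ on $[0,1]$.

Since $g=\frac d{dt}\log|\xi|$, a trajectory that reaches $g\ge\delta$ is unbounded in the future. In the same way, one that reaches $g\le-\delta$ is unbounded in the past. As $\delta$ is arbitrarily small, all limit solutions arising from bounded trajectories have $g\equiv0$. Then (20) gives $\dot u=0$, and so $W(u)=0$. Because any point can be shifted to time zero and normalized, this proves (18). ∎

Call a nonempty set of points $(\xi,\eta)$ with $\xi\neq0$ *admissible* if it is a cone, is invariant under (17), and satisfies (8) and (18).

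**Lemma 5.** For large $\Omega$ and all $\sigma\in I_\Omega$, the normalized point $(\xi,\eta)/|\xi|$ is a Lipschitz function of $\theta:=(\arg\xi_1,\arg\xi_2)$ on every admissible set.

*Proof.* Near the cone over $\mathcal T$, define
$$N(\xi):=\big(|\xi_1|/|\xi_3|-1,\ \ |\xi_2|/|\xi_3|-1,\ \ \arg(\xi_1\xi_2\xi_3)\big).$$
This map is invariant under scaling and under entrywise multiplication by $\mathbb T$. The pair $(\theta,N)$ gives smooth coordinates on the unit sphere near $\mathcal T$, so there
$$|\Delta\xi|\le c_2(|\Delta\theta|+|\Delta N|).$$
Choose $\mu>0$ smaller than both $1/(2c_2)$ and the least nonzero singular value of the derivative $N'$ on $\mathcal T$. It suffices to prove that $|\Delta N|\le\mu|\Delta\xi|/|\xi|$ for all pairs in an admissible set. For normalized points, this gives $|\Delta\eta|\le|\Delta\xi|\le2c_2|\Delta\theta|$.

Suppose that violating pairs exist in admissible sets with $\Omega_k\to\infty$. Let $s_k>0$ be the supremum of $|\Delta N|$ over the violating pairs of the $k$-th set. By (18), $s_k\to0$. Choose a violating pair with $|\Delta N|>s_k/2$ and $|\xi|=1$. Then $d_k:=|\Delta\xi|<s_k/\mu\to0$.

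Let $u_k$ and $\tilde u_k$ be the rotated trajectories starting from this pair. By (18), along a subsequence both converge locally uniformly to a constant $u_*\in\mathcal T$. The quotient $v_k:=(\tilde u_k-u_k)/d_k$ satisfies $|v_k(0)|=1$, $|\dot v_k|\le|v_k|$ and
$$\ddot v_k=v_k-\lambda_k\vartheta_kb_kb_k^Tv_k,$$
where $\vartheta_k(t)\in[0,1]$ is a secant slope of $[\,\cdot\,]_+$.

The set $\{b\in\mathbb T:b^Tu_*=0\}$ has measure zero. So, on each bounded interval, $\vartheta_k$ can be taken equal to the indicator of $b_k^Tu_*>0$ outside a set whose measure tends to zero. By (19), a subsequence of $v_k$ converges to a solution of $\ddot v=\frac12\nabla^2W(u_*)v$. Moreover,
$$\big(N(\tilde u_k(t))-N(u_k(t))\big)/d_k\to N'v(t),\qquad |N'v(0)|\ge\mu,$$
where $N'$ is evaluated at $u_*$.

By Lemma 3, $\nabla^2W(u_*)\succeq0$ has the same kernel as $N'$. The component of $v$ in this kernel is affine in $t$. The orthogonal component is nonzero, so it grows exponentially in at least one time direction. Hence there is a $t$ with
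$$|N'v(t)|>\mu|v(t)|,\qquad |N'v(t)|>2|N'v(0)|.$$
For large $k$, the pair at time $t$ is violating and has $|\Delta N|>s_k$. This is a contradiction. ∎

*Proof of Theorem 5.* Fix a large $\Omega$. On an admissible set,
$$\dot\theta_1=\Omega+\operatorname{Im}(\eta_1/\xi_1),\qquad \dot\theta_2=\Omega\sigma+\operatorname{Im}(\eta_2/\xi_2),\qquad \tfrac d{dt}\log|\xi|=g.$$
By Lemma 5 and (18), the two imaginary parts and $g$ are Lipschitz functions of $\theta$, bounded by one in modulus. Extend them to the whole $\theta$-torus with these properties.

The return map to $\theta_1\equiv0\pmod{2\pi}$ then lifts to a homeomorphism $P$ as in Proposition 2, with rotation number $\sigma+O(1/\Omega)$. By (2), this number can be read from any one trajectory in the admissible set. The increment $\ell(\theta_2)$ of $\log|\xi|$ over one return is a Lipschitz function.

Let $\mathcal N_\sigma$ be the union of the nonzero bounded trajectories in $\mathcal M$. It is admissible by Theorem 1 and Lemma 4. Denote its rotation number by $\rho(\sigma)$.

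We show that $\rho$ is continuous. Let $\sigma_k\to\sigma$, and choose trajectories in $\mathcal N_{\sigma_k}$ with $|\xi(0)|=1$ and $\theta_1(0)=0$. The norm $\gamma$ is continuous in $\sigma$, because $\big|\|G\|_{2+}-\|\tilde G\|_{2+}\big|\le\|G-\tilde G\|_2$. So a subsequence converges locally uniformly to a solution of (17) for the parameter $\sigma$.

Let $\mathcal N'$ be the cone generated by this solution. Conditions (8), (18) and, for each fixed $v$, (10) pass to the limit. Applying (10) to null sequences shows that (8) also holds between $\mathcal N'$ and $\mathcal N_\sigma$. Thus $\mathcal N'\cup\mathcal N_\sigma$ is admissible, and its rotation number is $\rho(\sigma)$. Comparing the advances of $\theta_2$ over $m$ returns by (2), we find
$$\limsup_k|\rho(\sigma_k)-\rho(\sigma)|\le2/m$$
along the subsequence, for every $m$. This proves continuity.

Since $I_\Omega$ has length $2\Omega^{-1/2}$ and $\rho(\sigma)=\sigma+O(1/\Omega)$, the function $\rho$ is not constant. It is therefore irrational for uncountably many $\sigma$. Fix such a $\sigma$.

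By Theorem 1(ii), a worst-case input would give a trajectory in $\mathcal N_\sigma$ that is periodic or tends to zero at both ends. The first case is impossible because $P$ has no periodic point modulo $2\pi$. In the second case, let $r_m$ be the value of $|\xi|$ at the $m$-th return, $m\in\mathbb Z$. Applying (3) to the $m$ returns before and after return zero gives
$$r_mr_{-m}\ge r_0^2\exp(-2\operatorname{Var}_{[0,2\pi]}\ell)>0$$
for infinitely many $m$. This contradicts $r_{\pm m}\to0$. ∎

**Remark 4.** For the systems in Theorems 4 and 5, periodic inputs of period at most $T_0$ leave a positive gap to $\|G\|_{2+}$, for every $T_0$. Otherwise, we could take inputs with periods in $[T_0/2,T_0]$, unit energy per period, and gains tending to $\gamma$. Lemma 1, with slowly increasing $T$, turns them into a null sequence. A limit of this sequence gives a nonzero periodic trajectory in $\mathcal M$, and hence a worst-case input.

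## VI. Numerical Example

Let $G(s)=1/(s^2+s+1)$, so that $\zeta=1/2$. Equations (11) and (12) give
$$b\approx1.4220,\quad h\approx0.3057,\quad \delta\approx0.2732,\quad \nu\approx0.6522,\quad a\approx3.0804.$$
Hence $\|G\|_{2+}\approx1.0678$, whereas $\|G\|_2=2/\sqrt3\approx1.1547$. The worst-case input has period about $9.005$ and is active during about $68\%$ of each period.

The exact value lets us measure the conservatism of the semidefinite bounds in [1]. For a positive filter $G_p$ and a multiplier $Q_a$, the matrix inequality of [1] at level $\bar\gamma$ implies
$$|G(j\omega)|^2+G_p(j\omega)^*Q_aG_p(j\omega)\le\bar\gamma^2\qquad(\omega\in\mathbb R).$$
Each entry of $G_p(j\omega)$ is bounded in modulus by its value at zero. If $Q_a$ is a positive semidefinite matrix plus a nonnegative one, adding the inequalities at zero and at the peak frequency gives $2\bar\gamma^2\ge1+4/3$. These bounds are therefore at least $\sqrt{7/6}\approx1.0801$, whichever filter is used.

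For the beam problem in Remark 3, this example gives the threshold $\alpha_2\approx0.4921$ at $\alpha_1=4$. This is consistent with the lower bound $0.48204$ computed on a finite interval in [14].

## VII. Conclusion and Future Works

Under the assumption $\|G\|_{2+}>\|D\|$, we showed that periodic and finite-energy inputs suffice to attain the $L_{2+}$ induced norm up to order three, and that they need not suffice in order four. We also determined the norm of the standard second-order system.

For single-input systems, our counterexamples have order six, and orders four and five remain open. The proof of Theorem 5 gives no explicit values of $\Omega$ and $\sigma$, so an explicit single-input example is also left for future work.

## Appendix: Proof of Lemma 3

For $u\ne0$, the set $\{b\in\mathbb T:b^Tu=0\}$ has measure zero. So $\Phi$ is $C^2$ there, with $\nabla^2\Phi(u)=2\int_{b^Tu>0}bb^Tdb$.

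Put $a_i:=|u_i|$, $m:=2a_2a_3$ and $\varphi:=\arg(u_1u_2u_3)\in[-\pi,\pi]$. Then $b^Tu=\sum a_i\cos\psi_i$, where the phases are uniformly distributed subject to $\sum\psi_i=\varphi$. Given $\psi_1=\psi$, the last two terms form a sinusoid with uniform phase and squared amplitude $r=a_2^2+a_3^2+m\cos(\psi-\varphi)$. Writing $\mathbb E$ for the mean over a uniform phase, we obtain
$$\Phi=\mathbb E_\psi\Psi(a_1\cos\psi,r),\qquad \Psi(s,r):=\mathbb E_{\psi'}[s+\sqrt r\cos\psi']_+^2.$$
Differentiation gives $\partial_r\Psi=\Gamma(s/\sqrt r)$, where $\Gamma(t):=\mathbb E_{\psi'}([t+\cos\psi']_+\cos\psi')$ is bounded and $\Gamma'(t)=\sqrt{[1-t^2]_+}/\pi$. In particular, $\partial_s\partial_r\Psi\ge0$.

*Dependence on the phase.* Let all $a_i$ be positive. Up to terms depending on $s$ alone or on $r$ alone, $\Psi$ is the double integral of $\partial_s\partial_r\Psi$. The means of those terms do not depend on $\varphi$.

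Hence, up to a constant, $\Phi$ is a weighted integral over $(\alpha,\alpha')\in(0,\pi)^2$ of the overlap length of the circular arcs $[-\alpha,\alpha]$ and $[\varphi-\alpha',\varphi+\alpha']$. The weight is nonnegative, and it is continuous and positive near $(\pi/2,\pi/2)$. Every overlap is largest at $\varphi=0$. If $\alpha,\alpha'\in[\pi/4,\pi/2]$ and $|\alpha-\alpha'|\le|\varphi|/2$, the overlap falls short of that maximum by at least $|\varphi|/2$. Integrating over this strip gives
$$\Phi|_{\varphi=0}-\Phi\ge c\,\varphi^2,\qquad c=c(a_1,a_2,a_3)>0. \tag{21}$$

*Dependence on the amplitudes.* At $\varphi=0$, with $a_1>0$ and $a_2^2+a_3^2>0$ held fixed,
$$\partial_m\Phi=\mathbb E_\psi\big[\big(\Gamma(a_1\cos\psi/\sqrt r)-\Gamma(0)\big)\cos\psi\big]>0. \tag{22}$$

*The maximizers.* Let $|u|=1$. If some $a_i$ vanishes, then $b^Tu$ is symmetrically distributed and $\Phi=1/4$. By (22), the maximum is larger than this. A maximizer therefore has all $a_i>0$, has $\varphi=0$ by (21), and has $a_2=a_3$ by (22). By symmetry, all its amplitudes are equal. Since $\Phi$ is invariant under $\mathbb T$, the set of maximizers is exactly $\mathcal T$.

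*The Hessian.* On the sphere, the directions transverse to $\mathcal T$ are $\varphi$ and two amplitude directions. Since $\Phi$ is even in $\varphi$, the mixed second derivatives vanish. The second derivative in $\varphi$ is negative by (21).

The amplitude block is invariant under permutations of the three amplitudes, and so is a multiple of the identity. Along the curve $(a_2,a_3)=\sqrt{2/3}\,(\cos(\frac\pi4+t),\sin(\frac\pi4+t))$, we have $m=\frac23\cos2t$. By (22), this multiple is negative. Thus $\nabla^2W$ is positive definite transversally to the cone over $\mathcal T$, and it vanishes along that cone.

It follows that, on the sphere, $W$ has no critical points near $\mathcal T$ other than those in $\mathcal T$. Away from $\mathcal T$, it is bounded below by a positive constant. Hence zero is an isolated critical value. ∎
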